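# Relay Channels with Unreliable Helpers: Beyond the Degraded Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay channel with an unreliable helper has an extra link from the relay to the destination, which may be absent. One message must be decoded in any case, and a second one when the link is present. Steinberg found the capacity region for degraded relay channels. Here it is found for every finite-alphabet relay channel that is degraded, reversely degraded, semideterministic, or has orthogonal sender components, and for every product of such channels. For the same class, the probability that both decoders are correct is shown to decay exponentially outside the region. A semideterministic example shows that the region can be strictly smaller than Steinberg's general outer bound, and that feedback to the relay can enlarge it.

## I. Introduction

The relay channel (RC) goes back to van der Meulen [1]. Single-letter formulas for its capacity are known for special classes. Cover and El Gamal [2] solved the degraded and reversely degraded channels, El Gamal and Aref [3] the semideterministic channel, and El Gamal and Zahedi [4] the channel with orthogonal sender components. Products of degraded and reversely degraded channels were solved in [5], [6]. In all these cases partial decode-and-forward meets the cut-set bound; see [7, Ch. 16].

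These results take the cooperation resources for granted. Huleihel and Steinberg [8] and Itzhak and Steinberg [9] studied networks in which a cooperation link may be absent, and the code must work either way. Steinberg [10] posed this problem for the RC, with the uncertain link running from the relay to the destination. He derived an outer bound for every RC and proved that it is the capacity region when the RC is degraded. The later works [11], [12] relax degradedness in cooperative networks whose links are reliable.

This paper extends the theorem of [10] to all four classes above and to all their products, and adds an exponential strong converse. The main difficulty is the semideterministic RC, for which the outer bound of [10] turns out to be loose. That bound does not distinguish the part of the first message that the relay decodes from the part that only the destination decodes. The capacity region does.

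The closest results are those of Liang and Kramer [5, Thm. 8] on the semideterministic relay broadcast channel, and of Goldfeld, Permuter and Kramer [13] on its conferencing version. There the relay is itself a receiver and decodes from its own output. Here the second decoder combines the destination's output with a rate-limited message from the relay. Our code adds a further layer and a helper bin to the construction of [5], which combines block-Markov coding with Marton coding [14]; related combinations appear in [15]. The converse uses auxiliary variables made of past relay outputs and future destination outputs, as in El Gamal, Gohari and Nair [16]. The strong converse uses the change-of-measure method of Tyagi and Watanabe [17]; see also [18]. For networks with a tight cut-set bound, a strong converse was proved by Fong and Tan [19].

## II. Problem Formulation

An RC is a memoryless channel $P(y,y_1|x,x_1)$ with source input $X$, relay input $X_1$, relay output $Y_1$ and destination output $Y$. All alphabets are finite, and logarithms are binary. We consider four types.

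- **(D)** Degraded: $P=P(y_1|x,x_1)P(y|y_1,x_1)$.
- **(R)** Reversely degraded: $P=P(y|x,x_1)P(y_1|y,x_1)$.
- **(O)** Orthogonal sender components: $X=(X',X'')$ and $P=P(y|x',x_1)P(y_1|x'',x_1)$.
- **(S)** Semideterministic: $Y_1$ is a function of $(X,X_1)$.

In a *product* of RCs, each of $X,X_1,Y,Y_1$ is a tuple with one entry per component, and the transition probabilities multiply. Coding across components is allowed. We call an RC *mixed* if it is a product of one or more RCs, each of one of the four types.

The helper is a memoryless channel $P(y_2|x_2)$ of capacity $C_1$ from the relay to the destination, with noise independent of the RC. Neither the source nor the relay knows whether its output is delivered. Boldface denotes a sequence of length $n$.

**Definition 1** ([10]). A code of length $n$ for independent uniform messages $m\in[1:\nu]$ and $m'\in[1:\nu']$ consists of an encoder $\mathbf x(m,m')$, relay maps $(x_{1,i},x_{2,i})=g_i(y_1^{i-1})$, and decoders $\phi,\phi'$. Its rates are $\frac1n\log\nu$ and $\frac1n\log\nu'$. Its success probability is

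$$P_c=\Pr\{\phi(\mathbf Y)=m,\ \ \phi'(\mathbf Y,\mathbf Y_2)=(m,m')\}.$$

A pair $(R,R')\ge0$ is achievable if there are codes with rates at least $R$ and $R'$ and with $P_c\to1$ as $n\to\infty$. Equivalently, the error probabilities of both decoders vanish. The capacity region $\mathcal C$ is the closure of the set of achievable pairs.

**Remark 1.** As noted in [10], bits of $m$ can be reassigned to $m'$. Thus if $(R,R')\in\mathcal C$, then $\mathcal C$ contains every nonnegative pair whose first coordinate is at most $R$ and whose sum is at most $R+R'$.

For an auxiliary variable $W$ with $W-(X,X_1)-(Y,Y_1)$, let

$$\begin{aligned}
G_1&=I(W,X_1;Y), & G_2&=I(X,X_1;Y),\\
G_3&=G_1+I(X;Y,Y_1|W,X_1), & G_4&=I(X;Y,Y_1|X_1).
\end{aligned}$$

Let $\mathcal O(C_1)$ be the set of nonnegative pairs satisfying

$$R\le G_1,\qquad R+R'\le\min\{G_2+C_1,\ G_3,\ G_4\}$$

for some $P(w,x,x_1)$. Steinberg proved that $\mathcal C\subseteq\mathcal O(C_1)$ for every RC, with equality for type (D) [10, Thm. 1 and eq. (30)].

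## III. Main Result

For finite auxiliary variables with $(V,U,T)-(X,X_1)-(Y,Y_1)$, define

$$\Lambda=I(U;Y|V,X_1)+I(T;Y_1|V,X_1)-I(U;T|V,X_1)+I(X;Y|U,T,V,X_1)$$

and

$$\begin{aligned}
F_1&=I(U,V,X_1;Y), & F_2&=I(X,X_1;Y),\\
F_3&=I(V,X_1;Y)+\Lambda, & F_4&=I(V;Y_1|X_1)+\Lambda.
\end{aligned}$$

Let $\mathcal R^*(C_1)$ be the closure of the set of nonnegative pairs satisfying

$$R\le F_1,\qquad R+R'\le\min\{F_2+C_1,\ F_3,\ F_4\} \tag{1}$$

for some $P(v,u,t,x,x_1)$.

**Theorem 1.** *For every RC with an unreliable helper of capacity $C_1$, we have $\mathcal R^*(C_1)\subseteq\mathcal C$. If the RC is mixed, then*

$$\mathcal C=\mathcal R^*(C_1).$$

*Moreover, for a mixed RC and any nonnegative $(R,R')\notin\mathcal C$, there is $\delta>0$ such that every code of any length $n$, with rates at least $R$ and $R'$, has $P_c<2^{-n\delta}$.*

**Corollary 1.** *For a semideterministic RC, $\mathcal C$ is the set of nonnegative pairs satisfying*

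$$\begin{aligned}
R&\le I(U,V,X_1;Y),\\
R+R'&\le I(X,X_1;Y)+C_1,\\
R+R'&\le\min\{I(V,X_1;Y),\,I(V;Y_1|X_1)\}\\
&\qquad+I(U;Y|V,X_1)+I(X;Y,Y_1|U,V,X_1)
\end{aligned} \tag{2}$$

*for some $P(v,u,x,x_1)$ with $|\mathcal V|\le|\mathcal X||\mathcal X_1|+2$ and $|\mathcal U|\le|\mathcal X||\mathcal X_1|+1$.*

Both statements are proved in Section V.

**Discussion.** In the code, $V$ and $U$ carry $m$, while $T$ and $X$ carry $m'$. The relay decodes $V$ and $T$.

1. *Degraded RC.* With $V=W$, $U$ constant and $T=X$, the bounds (1) become those of [10]. Theorem 1 therefore contains the theorem of [10], and adds a strong converse to it.

2. *Comparison with the outer bound.* For a semideterministic RC, put $T=Y_1$ and $W=(U,V)$. Then $F_r=G_r$ for $r=1,2,3$, but
$$G_4-F_4=I(V;Y|X_1,Y_1)+I(U;Y_1|V,X_1,Y).$$
Section IV shows that this loss cannot always be avoided.

3. *Extreme choices.* In (2), the choice $V=Y_1$, $U=X$ gives the capacity without the helper [3]. Constant $U$ and $V$ give, as the sum rate, the capacity with a reliable helper.

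4. *General RC.* Equality is not claimed for arbitrary channels. That problem contains the capacity of the general RC as the case $R'=0$.

## IV. A Semideterministic Example

Fix $0<p<\frac12$. The source input is a pair of bits $X=(A,B)$, and the relay input $X_1$ is a bit. Let $E,E'$ be independent Bernoulli$(p)$ noise variables. The outputs are $Y_1=A$ and $Y=(Y',Y'')$, where

$$Y'=(E,\ B\oplus EA),\qquad Y''=(E',\ E'X_1). \tag{3}$$

Thus the relay has a reliable erasure link of capacity $p$. Take $C_1=1$. The sum rate cannot exceed $\log|\mathcal X|=2$, and we ask how much can be guaranteed without the helper when the sum rate equals $2$.

**Theorem 2.** *For the channel (3) with $C_1=1$ and $0\le R\le2$,*

$$(R,2-R)\in\mathcal C\iff R\le2p.$$

*On the other hand, $(1,1)\in\mathcal O(1)$.*

The proof is in Section VI. At full sum rate, the outer bound of [10] thus overstates the guaranteed rate by a factor of at least $1/(2p)$, which is unbounded as $p\to0$.

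Suppose now that $Y$ is fed back to the relay. The relay output becomes $(Y,Y_1)$, so the RC is degraded, while $G_1,\dots,G_4$ are unchanged. By [10], the pair $(1,1)$ then lies in the capacity region. Feedback therefore enlarges the region. Yet it increases neither the capacity without the helper nor the capacity with a reliable helper, since both already equal the cut-set bound [3], which remains valid under feedback [2].

## V. Proof of Theorem 1

### A. Converse part

#### 1) Preliminaries

For a product of RCs, if the inputs and auxiliaries of different components are independent, each $F_r$ is the sum of its values on the components. We call this *additivity*.

For a semideterministic RC with $T=Y_1$, the two middle terms of $\Lambda$ sum to $H(Y_1|U,V,X_1)=I(X;Y_1|U,V,X_1)$. Hence

$$\begin{aligned}
\Lambda&=I(U;Y|V,X_1)+I(X;Y,Y_1|U,V,X_1)\\
&=I(X;Y|V,X_1)+H(Y_1|U,V,X_1,Y).
\end{aligned} \tag{4}$$

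**Lemma 1.** *Let $P$ be a product of RCs of types (D), (R) and (O). For every $P(w,x,x_1)$ there is a distribution $P(v,u,t,x,x_1)$, possibly with a different input marginal, such that $F_r\ge G_r$ for $r=1,\dots,4$.*

*Proof.* We use $G_1\le G_2$ and $G_3=G_2+I(X;Y_1|W,X_1,Y)$.

For type (D), take $V=W$, $U$ constant and $T=X$. Then $\Lambda=I(X;Y_1|W,X_1)$, and degradedness gives $F_r=G_r$ for all $r$.

For type (R), take $U=X$ and $V,T$ constant. Then $F_1=F_2=F_3=G_2=G_3$ and $F_4=I(X;Y|X_1)=G_4$.

For type (O), keep the laws of $(X',X_1)$ and $(X'',X_1)$, and make $X',X''$ conditionally independent given $X_1$. Take $V$ constant, $U=X'$ and $T=X''$. Then $F_1=F_2=G_2$, and

$$F_3=G_2+I(X'';Y_1|X_1)\ge G_3,\qquad F_4=I(X';Y|X_1)+I(X'';Y_1|X_1)\ge G_4 .$$

Now consider a product of two arbitrary RCs, labeled $a$ and $b$. Put $W_a=(W,X_{1b})$ and $W_b=(W,X_{1a},Y_a)$. Each satisfies the Markov condition for its component. The chain rule gives

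$$G_1=I(W,X_1;Y_a)+I(W,X_1;Y_b|Y_a)\le G_1^a+G_1^b .$$

Also,

$$\begin{aligned}
G_2&=H(Y)-H(Y|X,X_1),\\
G_3-G_2&=H(Y_1|W,X_1,Y)-H(Y_1|X,X_1,Y),\\
G_4&=H(Y,Y_1|X_1)-H(Y,Y_1|X,X_1).
\end{aligned}$$

In each line, the first entropy is at most the sum of the corresponding entropies of the components, and the second equals that sum. So $G_r\le G_r^a+G_r^b$ for all $r$. Induction on the number of components and additivity finish the proof. ∎

The next continuity bound is standard. It does not depend on the alphabet of the conditioning variable. Let $h$ be the binary entropy function.

**Lemma 2.** *Let the laws of $(A,B)$ and $(A',B')$ be within total variation distance $\theta\le\frac12$, where $A,A'$ lie in a set of size at most $L$. Then $|H(A|B)-H(A'|B')|\le h(\theta)+\theta\log L$.*

*Proof.* Couple the pairs so that the indicator $E$ of $(A,B)\ne(A',B')$ has mean at most $\theta$. Then

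$$H(A|B)\le H(E)+H(A|B,E)\le h(\theta)+\theta\log L+\Pr\{E=0\}H(A'|B',E=0).$$

The last term is at most $H(A'|B')$. Now exchange the two pairs. ∎

Fix a mixed RC, and let $L=|\mathcal Y||\mathcal Y_1||\mathcal Y_2|$. For $0<\delta\le\frac14$, put

$$\eta=\delta+9\big[h(\sqrt\delta)+\sqrt\delta\log L\big].$$

We shall show that any code with rates at least $R,R'$ and with $P_c\ge2^{-n\delta}$ satisfies

$$\big((R-\eta)^+,(R'-\eta)^+\big)\in\mathcal R^*(C_1). \tag{5}$$

Here $\eta$ does not depend on $n$ and tends to zero with $\delta$. Since $\mathcal R^*(C_1)$ is closed, (5) implies the exponential bound outside $\mathcal R^*(C_1)$, and hence also $\mathcal C\subseteq\mathcal R^*(C_1)$.

#### 2) Change of measure

Write the RC as $\bar P\times P_s$. Here $P_s$ is the product of the semideterministic components, which is itself semideterministic, and $\bar P$ is the product of the rest. Either factor may be trivial. Through step 4, barred variables belong to $\bar P$ and unbarred ones to $P_s$. The two relay outputs are denoted by $\bar Z$ and $Z$. Let $M=(m,m')$.

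By induction on $i$, all inputs at time $i$, and also $Z_i$, are functions of $(M,\bar Z^{i-1})$. List the remaining variables in this order:

- $M$;
- the pairs $(\bar Y_i,\bar Z_i)$, with $i$ increasing;
- the outputs $Y_i$, with $i$ *decreasing*;
- the helper outputs $Y_{2,i}$, with $i$ increasing.

Let $\bar\Pi_i$, $\Pi_i$ and $\Pi_i'$ be the tuples of all predecessors of $(\bar Y_i,\bar Z_i)$, $Y_i$ and $Y_{2,i}$, respectively. The code induces the law

$$\mathsf P=\frac1{\nu\nu'}\prod_i\bar P(\bar y_i,\bar z_i|\bar x_i,\bar x_{1,i})\prod_iP_s(y_i|x_i,x_{1,i})\prod_iP(y_{2,i}|x_{2,i}).$$

Each factor is the conditional law of the listed output given its predecessors. The decreasing order is permitted because no $Y_i$ affects any input.

Let $\mathsf Q$ be $\mathsf P$ conditioned on both decoders being correct. Then

$$D(\mathsf Q\|\mathsf P)=\log(1/P_c)\le n\delta. \tag{6}$$

Until stated otherwise, entropies are computed under $\mathsf Q$. Applying (6) to the message marginals gives

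$$H(m)\ge n(R-\delta),\qquad H(M)\ge n(R+R'-\delta).$$

Under $\mathsf Q$, the message $m$ is a function of $(\bar{\mathbf Y},\mathbf Y)$, and $M$ is a function of $(\bar{\mathbf Y},\mathbf Y,\mathbf Y_2)$. All functional relations of the code still hold.

#### 3) Four bounds

Define

$$W_i=(m,\bar Y^{i-1}),\qquad V_i'=(\bar{\mathbf Y},\bar Z^{i-1},Z^{i-1},Y_{i+1}^n),\qquad V_i=(V_i',\bar Z_i).$$

Then $W_i$ is a function of $\bar\Pi_i$, and $(m,V_i)$ is a function of $\Pi_i$. The relay inputs $\bar X_{1,i},X_{1,i}$ are functions of $V_i'$.

Expanding the outputs in the listed order gives the first two bounds:

$$\begin{aligned}
H(m)&=\sum_i\big[I(m;\bar Y_i|\bar Y^{i-1})+I(m;Y_i|\bar{\mathbf Y},Y_{i+1}^n)\big]\\
&\le\sum_i\big[I(W_i,\bar X_{1,i};\bar Y_i)+I(m,V_i;Y_i)\big],
\end{aligned} \tag{7}$$

$$H(M)=I(M;\bar{\mathbf Y},\mathbf Y,\mathbf Y_2)\le\sum_i\big[I(\bar\Pi_i;\bar Y_i)+I(\Pi_i;Y_i)+I(\Pi_i';Y_{2,i})\big]. \tag{8}$$

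For the other two, let $O=(\bar{\mathbf Y},\mathbf Y,\bar{\mathbf Z},\mathbf Z)$, so that $H(M)=I(M;O)+I(M;\mathbf Y_2|O)$. Since $O$ determines $\mathbf X_2$,

$$I(M;\mathbf Y_2|O)\le\sum_i\big[H(Y_{2,i}|X_{2,i})-H(Y_{2,i}|\Pi_i')\big].$$

Since $(\bar{\mathbf Y},\mathbf Y)$ determines $m$,

$$I(M;O)=H(\bar{\mathbf Y},\mathbf Y)+H(\bar{\mathbf Z},\mathbf Z|m,\bar{\mathbf Y},\mathbf Y)-\sum_i\big[H(\bar Y_i,\bar Z_i|\bar\Pi_i)+H(Y_i|\Pi_i)\big].$$

Put

$$\Gamma_i=H(\bar Y_i,\bar Z_i|\bar\Pi_i)+H(Y_i|\Pi_i)+H(Y_{2,i}|\Pi_i')-H(Y_{2,i}|X_{2,i}).$$

Expand $H(\bar{\mathbf Z},\mathbf Z|m,\bar{\mathbf Y},\mathbf Y)$ forward in time, and drop $Y^{i-1}$ from the conditioning of the $i$th term. This yields

$$H(M)\le H(\bar{\mathbf Y},\mathbf Y)+\sum_i\big[H(\bar Z_i|m,V_i',Y_i)+H(Z_i|m,V_i,Y_i)-\Gamma_i\big]. \tag{9}$$

As $(m,V_i')$ determines $(W_i,\bar X_{1,i},\bar Y_i)$, the third bound follows:

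$$H(M)\le\sum_i\big[H(\bar Y_i)+H(\bar Z_i|W_i,\bar X_{1,i},\bar Y_i)+H(Y_i)+H(Z_i|m,V_i,Y_i)-\Gamma_i\big]. \tag{10}$$

The fourth bound replaces the destination outputs by the relay outputs one symbol at a time, as in the Csiszár sum identity [7, Sec. 2.3]. Let

$$\Phi_i=H(\bar{\mathbf Y},\bar Z^i,Z^i,Y_{i+1}^n),\qquad 0\le i\le n.$$

Then $\Phi_{i-1}=H(V_i',Y_i)$ and $\Phi_i=H(V_i,Z_i)$, so

$$\Phi_{i-1}+H(\bar Z_i|V_i',Y_i)=H(V_i,Y_i)=\Phi_i+H(Y_i|V_i)-H(Z_i|V_i).$$

Sum over $i$ and use $\Phi_0=H(\bar{\mathbf Y},\mathbf Y)$ to get

$$H(\bar{\mathbf Y},\mathbf Y)+\sum_iH(\bar Z_i|V_i',Y_i)=\Phi_n+\sum_i\big[H(Y_i|V_i)-H(Z_i|V_i)\big].$$

The relay is strictly causal, so

$$\Phi_n=H(\bar{\mathbf Y},\bar{\mathbf Z},\mathbf Z)\le\sum_i\big[H(\bar Y_i,\bar Z_i|\bar X_{1,i})+H(Z_i|X_{1,i})\big].$$

Drop $m$ from the first conditional entropy in (9), and substitute the last two relations:

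$$\begin{aligned}
H(M)\le\sum_i\big[&H(\bar Y_i,\bar Z_i|\bar X_{1,i})+H(Z_i|X_{1,i})-H(Z_i|V_i)\\
&+H(Y_i|V_i)+H(Z_i|m,V_i,Y_i)-\Gamma_i\big].
\end{aligned} \tag{11}$$

#### 4) Single-letter form

Let $J$ be uniform on $[1:n]$ and independent of everything else. Put $U=m$, $W=(J,W_J)$ and $V=(J,V_J)$. Define $\bar\Pi,\Pi,\Pi'$ in the same way, each including $J$. Inputs and outputs without a time index are taken at time $J$.

Write every mutual information in (7) and (8) as an output entropy minus a conditional one. In (7), (8), (10) and (11), every entropy with a negative sign is conditioned on one of the variables just defined, so its time average is exactly the corresponding single-letter entropy. The other terms can only increase when conditioning on $J$ is dropped. Thus

$$\begin{aligned}
R-\delta&\le I(W,\bar X_1;\bar Y)+I(U,V;Y),\\
R+R'-\delta&\le I(\bar\Pi;\bar Y)+I(\Pi;Y)+I(\Pi';Y_2),\\
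R+R'-\delta&\le H(\bar Y)+H(\bar Z|W,\bar X_1,\bar Y)+H(Y)+H(Z|U,V,Y)-\Gamma,\\
R+R'-\delta&\le H(\bar Y,\bar Z|\bar X_1)+H(Z|X_1)-H(Z|V)+H(Y|V)+H(Z|U,V,Y)-\Gamma,
\end{aligned} \tag{12}$$

where

$$\Gamma=H(\bar Y,\bar Z|\bar\Pi)+H(Y|\Pi)+H(Y_2|\Pi')-H(Y_2|X_2).$$

Each line of (12) has at most nine entropy terms. Each term depends on the law of just one of the groups

$$(\bar\Pi,\bar Y,\bar Z),\qquad(\Pi,Y),\qquad(\Pi',Y_2).$$

For each group, define the *ideal law* by keeping the marginal of the first entry and drawing the outputs from the true channel. By (6) and the chain rule for divergence in the listed order, the divergence of each actual law from its ideal law is at most $\delta$. By Pinsker's inequality, their total variation distance is at most $\sqrt\delta$. By Lemma 2, (12) therefore holds under the ideal laws with $\eta$ in place of $\delta$.

Under the ideal laws, we have the Markov chains $W-(\bar X,\bar X_1)-(\bar Y,\bar Z)$ and $(U,V)-(X,X_1)-(Y,Z)$. Moreover,

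$$I(\Pi';Y_2)\le C_1,\qquad \Gamma=H(\bar Y,\bar Z|\bar X,\bar X_1)+H(Y|X,X_1).$$

Let $\bar G_r$ be the values of $G_r$ for $\bar P$, and let $F_r^s$ be the values of $F_r$ for $P_s$ with $T=Z$. Recall that $X_1$ is a function of $V$. Using (4), the bounds become

$$\begin{aligned}
R-\eta&\le\bar G_1+F_1^s,\\
R+R'-\eta&\le\min\{\bar G_2+F_2^s+C_1,\ \bar G_3+F_3^s,\ \bar G_4+F_4^s\}.
\end{aligned}$$

All the right-hand sides are nonnegative. Apply Lemma 1 to $\bar P$, and choose the variables of the two factors independently. Additivity gives (5). ∎

#### 5) Alphabet sizes for Corollary 1

For a semideterministic RC, the proof above uses only $T=Y_1$, and (4) turns (1) into (2). By (4), the bounds depend only on $P(x,x_1)$ and the three quantities

$$H(Y|U,V,X_1),\qquad H(Y_1|U,V,X_1,Y),\qquad H(Y|V,X_1)-H(Y_1|V,X_1).$$

The support lemma [7, App. C] says that the averages of $d$ continuous functions of a conditional law can be preserved with $d$ conditioning values. Applied to $P(u,x,x_1|v)$, it gives $|\mathcal V|\le|\mathcal X||\mathcal X_1|+2$. Next apply it for each fixed $v$, preserving $P(x,x_1|v)$ and the first two quantities. This gives $|\mathcal U|\le|\mathcal X||\mathcal X_1|+1$. The set of distributions is now compact, so no closure is needed.

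### B. Direct part

Here the RC is arbitrary. Fix $P(v,u,t,x,x_1)$, and let $S=\min\{F_2+C_1,F_3,F_4\}$.

Suppose first that $S\le F_2$. Since

$$I(U;Y|V,X_1)-I(U;T|V,X_1)\le I(U;Y|T,V,X_1),$$

we have $F_4\le I(V,T;Y_1|X_1)+I(X;Y|V,T,X_1)$. The partial decode-and-forward bound [2], [7, Ch. 16] states that, for any $P(w,x,x_1)$, the capacity without the helper is at least

$$\min\{I(X,X_1;Y),\ I(W;Y_1|X_1)+I(X;Y|W,X_1)\}.$$

With $W=(V,T)$ this is at least $S$. So all pairs satisfying (1) lie in $\mathcal C$.

Assume from now on that $S>F_2$, which forces $C_1>0$. Put

$$\alpha=I(V,X_1;Y),\qquad\beta=I(U;Y|V,X_1),\qquad\gamma=I(X;Y|U,T,V,X_1),$$

$$\kappa=I(U;T|V,X_1),\qquad\tau=S-\alpha-\beta-\gamma.$$

Since $F_2=\alpha+\beta+\gamma+I(T;Y|U,V,X_1)$, we have $\tau>0$. The inequalities $S\le F_4$, $S\le F_3$ and $S\le F_2+C_1$ read, respectively,

$$\begin{aligned}
\alpha+\tau+\kappa&\le I(V,T;Y_1|X_1),\\
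\tau+\kappa&\le I(T;Y_1|V,X_1),\\
\tau+\kappa-C_1&\le I(T;U,Y|V,X_1).
\end{aligned} \tag{13}$$

For $0<\zeta<\min\{\tau/3,C_1\}$, choose

$$R_a=(\alpha-\zeta)^+,\qquad R_b=(\beta-\zeta)^+,\qquad R_c=\tau-3\zeta,\qquad R_d=(\gamma-\zeta)^+,$$

$$R_k=\kappa+\zeta,\qquad R_h=C_1-\zeta.$$

We use typicality, and the covering, conditional typicality and joint typicality lemmas, as in [7, Chs. 2–3]. The encoder uses a smaller typicality constant than the decoders, and both constants are small relative to $\zeta$.

#### 1) Code construction

There are $N$ blocks of length $n$. For $j<N$, block $j$ carries a part $(a_j,b_j)$ of $m$ and a part $(c_j,d_j)$ of $m'$. These indices have rates $R_a,R_b,R_c,R_d$. The index $a_0$ and the messages of block $N$ are fixed.

Independently for each block, draw the following words symbol by symbol. All draws are conditionally independent given the words on which they are superimposed.

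- $\mathbf x_1(l)$ from $P(x_1)$, for $l\in[1:2^{nR_a}]$.
- $\mathbf v(a|l)$ from $P(v|x_1)$.
- $\mathbf u(b|a,l)$ from $P(u|v,x_1)$.
- $\mathbf t(c,k|a,l)$ from $P(t|v,x_1)$, for $k\in[1:2^{nR_k}]$.
- $\mathbf x(d|b,c,k,a,l)$ from $P(x|u,t,v,x_1)$.

Also give each pair $(c,k)$ an independent uniform bin index in $[1:2^{nR_h}]$.

#### 2) Coding

**Encoder.** In block $j$, set $l=a_{j-1}$. Let $k_j$ be the first index for which

$$\big(\mathbf x_1(l),\ \mathbf v(a_j|l),\ \mathbf u(b_j|a_j,l),\ \mathbf t(c_j,k_j|a_j,l)\big)$$

is typical, or $k_j=1$ if there is none. Send $\mathbf x(d_j|b_j,c_j,k_j,a_j,l)$.

**Relay.** In block $j$, send $\mathbf x_1(\hat a_{j-1})$. At the end of the block, find the unique $(\hat a_j,\hat c_j,\hat k_j)$ for which $(\mathbf x_1,\mathbf v,\mathbf t,\mathbf y_1)$ is typical. During block $j+1$, send the bin index of $(\hat c_j,\hat k_j)$ over the helper channel. Since $R_h<C_1$, this can be done with vanishing maximal error probability.

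#### 3) Decoding at the destination

**Helper absent.** Work backward from block $N$. Knowing $a_j$, decode $a_{j-1}$ as the unique $l$ for which $(\mathbf x_1(l),\mathbf v(a_j|l),\mathbf y)$ is typical in block $j$. Then, in each block, decode $b_j$ by typicality of $(\mathbf x_1,\mathbf v,\mathbf u,\mathbf y)$.

**Helper present.** Perform the same steps, and decode the bin indices. Find the unique $(c_j,k_j)$ in the indicated bin for which $(\mathbf x_1,\mathbf v,\mathbf u,\mathbf t,\mathbf y)$ is typical. Finally, decode $d_j$ by typicality of $(\mathbf x_1,\mathbf v,\mathbf u,\mathbf t,\mathbf x,\mathbf y)$.

#### 4) Probability of error

It suffices to bound each error event in a system where every step is supplied with the correct results of the earlier steps. Since $R_k>\kappa$, the encoder's search succeeds with probability tending to one, by the covering lemma. The true words then pass all tests with probability tending to one, by the conditional typicality lemma.

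The table lists the wrong candidates. In each row, the joint typicality lemma and the union bound give the stated sufficient condition. In the fifth row, a wrong pair must also fall in the correct bin, which happens independently with probability $2^{-nR_h}$.

| Node | Wrong index | Conditional independence used | Condition |
|---|---|---|---|
| Relay | $a$ | $(\mathbf v,\mathbf t)\perp\mathbf y_1$ given $\mathbf x_1$ | $R_a+R_c+R_k<I(V,T;Y_1\mid X_1)$ |
| Relay | $(c,k)$ only | $\mathbf t\perp\mathbf y_1$ given $(\mathbf v,\mathbf x_1)$ | $R_c+R_k<I(T;Y_1\mid V,X_1)$ |
| Destination | $l$ | $(\mathbf v,\mathbf x_1)\perp\mathbf y$ | $R_a<\alpha$ |
| Destination | $b$ | $\mathbf u\perp\mathbf y$ given $(\mathbf v,\mathbf x_1)$ | $R_b<\beta$ |
| Destination | $(c,k)$ | $\mathbf t\perp(\mathbf u,\mathbf y)$ given $(\mathbf v,\mathbf x_1)$ | $R_c+R_k-R_h<I(T;U,Y\mid V,X_1)$ |
| Destination | $d$ | $\mathbf x\perp\mathbf y$ given $(\mathbf u,\mathbf t,\mathbf v,\mathbf x_1)$ | $R_d<\gamma$ |

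The stated independence follows from the construction, except for candidates $(c_j,k')$ with $k'\ne k_j$, which take part in the encoder's search. To handle these, fix $k'$. On the same codebook and channel noise, run a modified encoder that skips $k'$, and that uses a fixed index other than $k'$ if its search fails.

Whenever the original search succeeds with $k_j\ne k'$, the two encoders send the same word. So the probability that this happens and $k'$ passes a test is at most the probability that $k'$ passes the test in the modified system. There, $\mathbf t(c_j,k'|a_j,l)$ is conditionally independent of $(\mathbf u,\mathbf y,\mathbf y_1)$ given $(\mathbf v,\mathbf x_1)$. Hence the same bounds apply to these candidates.

By (13), the chosen rates satisfy all the conditions in the table, except possibly those for an index of rate zero, which has no wrong value. The average error probability therefore vanishes, and some deterministic code does as well. It achieves the pair

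$$\tfrac{N-1}{N}\,(R_a+R_b,\ R_c+R_d).$$

Letting $N\to\infty$ and $\zeta\to0$ gives $(F_1,S-F_1)\in\mathcal C$. By Remark 1, all pairs satisfying (1) lie in $\mathcal C$. ∎

## VI. Proof of Theorem 2

The pair $(Y,Y_1)$ determines $X$. So, in (2),

$$I(X;Y,Y_1|U,V,X_1)=H(X|U,V,X_1).$$

### A. Direct part

Let $A,B,X_1$ be independent uniform bits. Let $K$ be an independent Bernoulli$(p)$ variable, and put $V=(K,KA)$ and $U=KB$. Since $Y'$ is independent of $(K,A)$,

$$I(V,X_1;Y)=I(V;Y_1|X_1)=I(U;Y|V,X_1)=p.$$

Also $H(X|U,V,X_1)=2-2p$ and $I(X,X_1;Y)=1+p$. Thus (2) reduces to $R\le2p$ and $R+R'\le2$.

For the outer bound, keep the same inputs and take $W=B$. Then

$$G_1=(1-p)+p=1,\qquad G_2+C_1=2+p,\qquad G_3=G_4=2.$$

Hence $(1,1)\in\mathcal O(1)$.

### B. Converse part

Let $(R,2-R)\in\mathcal C$, and choose a distribution for which (2) holds. Put $\tilde V=(V,X_1)$. Given $X_1$, the output $Y''$ is independent of $(U,V,X,Y')$, so it can be deleted from every term conditioned on $X_1$. The second entry of the minimum in (2) gives

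$$\begin{aligned}
2&\le I(V;A|X_1)+I(U;Y'|\tilde V)+H(X|U,\tilde V)\\
&=H(X|X_1)-I(V;B|A,X_1)-I(U;X|Y',\tilde V).
\end{aligned}$$

Since $H(X|X_1)\le2$, equality holds throughout. It follows that $A$ is uniform, that $B$ is uniform and independent of $(A,\tilde V)$, and that

$$I(U;X|Y',\tilde V)=0. \tag{14}$$

In particular, $Y'$ is independent of $(\tilde V,Y'')$, so

$$I(\tilde V;Y)=I(X_1;Y'')\le p. \tag{15}$$

Call a value $\tilde v$ *revealing* if $A$ is constant given $\tilde V=\tilde v$. Let $q$ be the total probability of the revealing values. Then $H(X|\tilde V)\le2-q$. By (14), $I(U;Y'|\tilde V)=I(U;X|\tilde V)$. The first entry of the minimum in (2), together with (15), now gives

$$2\le I(\tilde V;Y)+H(X|\tilde V)\le p+2-q.$$

Hence $q\le p$.

Fix a value $\tilde v$ that is not revealing. All four inputs $x$ then have positive conditional probability. By (14) and the Markov chain $U-(X,\tilde V)-Y'$,

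$$P(u|x,\tilde v)=P(u|y',\tilde v)\qquad\text{whenever }P(y'|x)>0.$$

For each bit $b$, the inputs $(0,b)$ and $(1,b)$ share the output $y'=(0,b)$. The inputs $(0,b)$ and $(1,b\oplus1)$ share the output $y'=(1,b)$. These relations connect all four inputs. So $P(u|x,\tilde v)$ does not depend on $x$, and $I(U;Y'|\tilde V=\tilde v)=0$.

For a revealing value, $I(U;Y'|\tilde V=\tilde v)\le H(X|\tilde V=\tilde v)=1$. Averaging gives $I(U;Y'|\tilde V)\le q$. The first bound in (2) then yields

$$R\le I(\tilde V;Y)+I(U;Y'|\tilde V)\le p+q\le2p.\qquad∎$$
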